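# A Simpler Proof of the Web Community Hierarchy in Digraphs via Edge Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Chan, Al-Bashabsheh, Tam and Zhao that their parametric communities in a digraph form a hierarchy. Merging two disjoint vertex sets lowers their total cost by exactly the weight of the edges between them. This turns the proof into a single line of inequalities, which gives both the nesting of the communities and the strict order of their parameters. The argument uses no outside result, holds for all real parameters, and carries over to general submodular costs.**

## I. Introduction

Community detection seeks groups of closely related nodes in a network. Since such groups can be exponentially many, it is useful to select a family whose members are nested or disjoint, and which can therefore be stored as a tree. Cut-clustering [2] does this for undirected graphs. Chan, Al-Bashabsheh, Tam and Zhao [1] do it for digraphs by minimizing a cost that combines external influence, internal influence and size. Their main structural result, [1, Theorem 1], states that the resulting communities form a hierarchy. A later paper [3] develops such hierarchies for convex games.

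The proof in [1] first rewrites the cost so that the submodularity of directed cuts can be invoked. It then combines the submodular inequality with an inequality on set sizes to reach a contradiction. A second argument shows that strictly nested communities have strictly ordered parameters.

We replace these steps by one count of the edges incident to a set difference. The underlying idea is not new. Comparing two optimal sets with their intersection and union is the method of Topkis [4], and is also used in [1]. Counting the edges at a set difference is used for undirected graphs by Hamann, Hartmann and Wagner [5, Lemma 3] and, closest to our argument, by Tatti [6, Proposition 3.2], extending joint work with Gionis. Our contribution is to apply such a count directly to the directed cost of [1], where the trade-off parameter cancels, and to arrange it so that both assertions of the theorem follow at once.

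Section II recalls the definitions and Section III gives the counting argument. Section IV deduces the theorem, and Section V applies the same argument to the mincut computation. Appendix A compares the proof with earlier ones.

## II. Preliminaries

Let $V$ be a finite set with $|V|>1$, and let $a_{ij}\ge 0$ be the weight of the edge from $i$ to $j$. For $B,C\subseteq V$, put

$$w(B,C):=\sum_{i\in B}\sum_{j\in C}a_{ij},\qquad e(B,C):=w(B,C)+w(C,B).$$

**Definition 1 ([1])** Fix $\beta\in[0,1]$. For $\alpha\in\mathbb R$ and $C\subseteq V$, let

$$f(C):=(1-\beta)\,w(V\setminus C,C)-\beta\,w(C,C),\tag{1a}$$

$$f_\alpha(C):=f(C)+\alpha|C|.\tag{1b}$$

Let $\mathcal S_\alpha$ consist of the sets $C$ with $|C|>1$ such that

$$f_\alpha(C)\le f_\alpha(B)\quad\text{for all non-empty }B\subseteq V,\tag{2a}$$

$$f_\alpha(C)< f_\alpha(B)\quad\text{for all non-empty }B\subsetneq C.\tag{2b}$$

The *communities* are the members of $\mathcal C:=\bigcup_{\alpha\in\mathbb R}\mathcal S_\alpha$, and the *strength* of a community is $\sigma(C):=\sup\{\alpha\mid C\in\mathcal S_\alpha\}$. □

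A *dendrogram* is a rooted tree with leaf set $V$ in which every internal node has at least two children and a real level, the levels being non-decreasing away from the root. Each node is identified with the set of leaves below it. The *cophenetic similarity* of two distinct vertices is the level of their lowest common ancestor.

## III. A simpler argument

An edge with head in $C$ is counted in $f(C)$ with coefficient $1-\beta$ if its tail is outside $C$, and $-\beta$ if its tail is inside. Merging two disjoint sets $B$ and $X$ therefore lowers the coefficient of each edge between them by one, and changes no other coefficient. Since sizes add,

$$f_\alpha(B\cup X)=f_\alpha(B)+f_\alpha(X)-e(X,B).\tag{3}$$

In words, adding $X$ to $B$ is an improvement exactly when the cost of $X$ is less than the weight joining it to $B$.

**Lemma 1** *If $C\in\mathcal S_\alpha$ and $D\in\mathcal S_\gamma$ intersect and $C\not\subseteq D$, then $\alpha<\gamma$.* □

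PROOF Let $X:=C\setminus D\neq\emptyset$. Adding $X$ to $C\cap D$ lowers $f_\alpha$ by (2b), whereas adding $X$ to $D$ does not lower $f_\gamma$ by (2a). By (3) and the non-negativity of the weights,

$$f_\alpha(X)<e(X,C\cap D)\le e(X,D)\le f_\gamma(X).\tag{4}$$

Hence $\alpha|X|<\gamma|X|$. ■

## IV. Community hierarchy

The following is [1, Theorem 1], without its restriction to non-negative parameters.

**Theorem 1** *Let $\alpha_1,\alpha_2\in\mathbb R$ and $C_i\in\mathcal S_{\alpha_i}$ for $i=1,2$.*

1) *If $\alpha_1\ge\alpha_2$, then $C_1\subseteq C_2$ or $C_1\cap C_2=\emptyset$.*
2) *If $C_1\subsetneq C_2$, then $\alpha_1>\alpha_2$.*

*Consequently, the communities are the internal nodes of a dendrogram with levels $\sigma$, and there are at most $|V|-1$ of them.* □

PROOF Part 1 is the contrapositive of Lemma 1 with $(C,D)=(C_1,C_2)$. Part 2 is Lemma 1 with $(C,D)=(C_2,C_1)$.

The consequence is routine and is left implicit in [1]; we include it for completeness. For sufficiently negative $\alpha$, the size term makes $V$ the only minimizer of $f_\alpha$, so $V\in\mathcal C$. For sufficiently large $\alpha$, only singletons satisfy (2a), so $\sigma$ is finite. Adjoin the singletons to $\mathcal C$. By Part 1, the members properly containing a given member other than $V$ form a non-empty chain, and we take the smallest as its parent. The children of a community partition it into at least two sets, so the resulting tree has at most $|V|-1$ internal nodes. Taking suprema in Part 2 shows that $\sigma$ is non-decreasing away from the root. ■

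In particular, the cophenetic similarity of $i\ne j$ is $\max\{\sigma(C)\mid i,j\in C\in\mathcal C\}$.

It is remarked in [1] that the theorem holds for any submodular cost $f:2^V\to\mathbb R$. The proof above covers this case too. Define $e(X,B):=f(X)+f(B)-f(X\cup B)$, so that (3) holds by definition. The middle inequality of (4) then reads

$$f(C\cap D)-f(C)\le f(D)-f(C\cup D),$$

which is the assumed submodularity. No other step refers to the digraph.

The next example shows that the strict inequality in Part 2 need not survive the supremum, so a dendrogram must be allowed to have equal levels.

**Example 1** Let $V=\{0,1,2\}$ and $\beta=0$, with $a_{01}=a_{10}=1$ and all other weights zero. The minimal non-empty minimizers of $f_\alpha$ are

- $V$ for $\alpha<0$;
- $\{0,1\}$ and $\{2\}$ for $\alpha=0$;
- $\{2\}$ for $\alpha>0$.

Thus $\{0,1\}\subsetneq V$ are both communities of strength $0$. □

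## V. Computation

The algorithm of [1] works with *candidates*, the minimal minimizers of $f_\alpha$ among the sets containing a fixed vertex $t$. Their uniqueness and nesting are taken there from the theory of submodular functions [7]. Both also follow from (4).

Indeed, let $C$ and $D$ be candidates for $t$ at $\alpha$ and $\gamma$. Both $C\cap D$ and $C\cup D$ contain $t$, so the proof of Lemma 1 applies and gives $C\subseteq D$ whenever $\alpha\ge\gamma$. The case $\alpha=\gamma$ gives uniqueness.

For $\alpha\geq0$, augment the digraph as in [1]. Add a source $s$ with an edge of weight $\alpha$ to every vertex, and add an edge of weight $\beta\,w(V,\{i\})$ from each $i\ne t$ to $t$. The cut with sink side $C\ni t$ has value

$$\alpha|C|+w(V\setminus C,C)+\beta\,w(V,V\setminus C)=f_\alpha(C)+\beta\,w(V,V).$$

The candidate is therefore the smallest sink side of an $s$–$t$ mincut, which is [1, Theorem 3].

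## Appendix A. Comparison with other proofs

The table lists the steps of the proof in [1] and what becomes of each.

| Step in [1] | Present proof |
|---|---|
| Rewrite $f$ as a cut minus a degree sum, [1, (11)] | Replaced by the merging identity (3) |
| Invoke submodularity of directed cuts from [7], giving [1, (23)] | Replaced by $e(X,C\cap D)\le e(X,D)$ |
| Derive the size inequality [1, (24)] and add it to [1, (23)] | Not needed, as both ends of (4) concern the same set |
| Prove strictness by a second argument, [1, (25), (26)] | Not needed, as (4) is already strict |

The original proof is itself short. The gain here is in prerequisites and number of steps, and we claim no new principle: the middle inequality of (4) is an instance of submodularity, written in a form that needs no proof. This comparison is with [1]; we have not examined the proofs in [3], whose setting assumes convexity of the game.

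The counting results credited in Section I do not contain Theorem 1. The lemma in [5] concerns minimum separating cuts in undirected graphs. The proposition in [6] produces a single chain of sets, whereas communities can be disjoint.

Finally, Lemma 1 tests optimality against only two sets, $C\cap D$ and $C\cup D$. Neither can be spared, in the sense that the theorem fails if either is barred from the minimization.

**Example 2** Let $V=\{0,1,2\}$ and $\alpha=\frac12$, with $a_{10}=a_{12}=1$ and all other weights zero. The values of $f_\alpha$ are as follows.

| | $\{1\}$ | $\{0\}$, $\{2\}$ | $\{0,1\}$, $\{1,2\}$ | $\{0,2\}$ | $V$ |
|---|---|---|---|---|---|
| $\beta=0$ | $1/2$ | $3/2$ | $1$ | $3$ | $3/2$ |
| $\beta=1$ | $1/2$ | $1/2$ | $0$ | $1$ | $-1/2$ |

The sets $\{0,1\}$ and $\{1,2\}$ are neither nested nor disjoint. Both become minimal minimizers if their intersection is barred when $\beta=0$, or if their union is barred when $\beta=1$. □
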